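# Convex Optimization by Inexact Line Minimization: The Optimal Precision and the Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extension of one-dimensional optimization routines to convex problems in $d$ dimensions. The routine is a black box that returns an $\epsilon$-minimizer on any given segment and reveals no function values or gradients. We show that $\tilde O(d^5)$ calls suffice to minimize every bounded convex function on every convex body to within $\tilde O(d^2)\epsilon$, even if the errors are adversarial. No smoothness, strong convexity or separability is needed. The factor $d^2$ is optimal up to logarithms among randomized methods that make polynomially many calls. For condition number $\kappa$, the optimal factor is $\tilde\Theta(d\min\{\kappa,d\})$. We also determine the optimal regret order of a black-box extension with polynomial dependence on $d$. A routine that converges at rate $t^{-p}$ yields $T^{1/(1+p)}$ for convex functions and $T^{(2-p)/(2+p)}$ for nonsmooth strongly convex functions. Both exceed the routine's own order $T^{1-p}$.

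## 1 Introduction

### 1.1 Optimization through Low-Dimensional Routines

In stochastic convex optimization, an unknown convex function $f(x)=\mathbb E_\xi[F(x;\xi)]$ is minimized from noisy observations. In one dimension there are methods for many kinds of feedback and noise, including probabilistic bisection [7] and random walks on a tree [6]. They exploit the ordering of the real line and do not carry over directly to higher dimensions.

Salgia, Zhao and Vakili [1] proposed to extend all such routines at once. Their framework, Progressive Coordinate Minimization (PCM), runs the routine along a random coordinate up to a prescribed precision and moves to the point returned. It never inspects the routine's observations. PCM preserves the regret order of the routine, up to logarithms, when $f$ is a smooth strongly convex function plus a separable one. If the smooth part has condition number $\kappa$, a precision $\epsilon$ on each coordinate leads to an error of order $d\kappa\epsilon$.

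This raises three questions. Can a black-box routine be extended to all convex functions? How much precision does an extension have to lose? Is the regret order still preserved?

### 1.2 From Coordinates to Lines

Coordinates are not enough for general convex functions. On $[-1,1]^2$, the two functions $|x_1-x_2|\pm(x_1+x_2)/2$ have the same minimizer on every axis-parallel segment, while their global minimizers are opposite corners. We therefore allow segments in all directions.

Descent from the current point still fails. At a kink in high dimension, the descent directions may form an exponentially small fraction of the sphere. Cutting-plane methods avoid this problem, but they need valid cuts. An $\epsilon$-minimizer can lie far from the true minimizer of its segment, and without function values the framework cannot tell when this has happened.

### 1.3 Main Results

Call the ratio of the final error to the precision $\epsilon$ the *amplification*.

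1. We give a framework, Ellipsoidal Line Minimization (ELM), with amplification $\tilde O(d^2)$ for every bounded convex function (Theorem 1). The number of calls is polynomial in $d$ and $\log(1/\epsilon)$.

2. Every randomized framework with polynomially many calls has amplification $\tilde\Omega(d\min\{\kappa,d\})$ on smooth strongly convex functions (Theorem 2). Thus ELM is optimal for general convex functions. The amplification of PCM is optimal for $\kappa\le d$, and beyond that point the condition number stops mattering.

3. With polynomial dependence on $d$, the regret order cannot be preserved for general convex functions, nor for strongly convex functions whose nonsmooth part is not separable. We find the optimal exponent in both cases (Theorem 3).

ELM does not try to certify an individual gradient direction. It records one sign for each random line and builds a quadratic cut from two moments of these signs. The main estimate shows that the total effect of the wrong signs is bounded by the trace of the second moment, which also measures the progress made by the cut.

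### 1.4 Related Work

Besides [1], the closest work is the analysis of Random Pursuit by Stich, Müller and Gärtner [2]. They perform inexact line searches in random directions on smooth functions. In our terms, their error bound is of order $d\kappa\epsilon$ under strong convexity and scales as $\sqrt\epsilon$ without it. Inexact coordinate minimization is analyzed in [3], and noisy one-dimensional searches are combined with random coordinates in [4, 5]. These results require the nonseparable part of $f$ to be smooth. We know of no earlier polynomial bound on the amplification for general convex functions, and of no matching lower bound.

If *function values* are available to within $\epsilon$, an error $O(d\epsilon)$ is attainable in polynomial time [8]. This is optimal up to logarithms at high accuracy [9]. Our results show that approximate line minimizers are weaker than approximate values by a further factor $\tilde\Theta(d)$. Reductions among the classical oracles are developed in [11, 12].

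Several of our ingredients come from earlier work. Karabag, Neary and Topcu [10] run the ellipsoid method on exact signs or comparisons, and they merge candidate points by searching the segments between them. Recovering a direction from random signs is standard in one-bit sensing [13] and in optimization from comparisons [14]. Gaussian sampling is used to obtain curvature information about nonsmooth functions in convex bandits [15, 16], and our weight $1+\langle v,x\rangle/A$ is related to the tilted densities used there. Our lower bounds hide a random direction from the algorithm, as in [9], with different hard functions.

## 2 Problem Formulation

### 2.1 The Objective Function and the Routine

Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be a known compact convex set with nonempty interior. Let $\mathcal F$ be the class of continuous convex functions on $\mathcal X$ with $\max f-\min f\le1$, and write $f^*=\min f$. A function that is $\alpha$-strongly convex and $\beta$-smooth has condition number $\kappa=\beta/\alpha$.

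An *$m$-dimensional routine* takes a nonempty compact convex set $S\subset\mathcal X$ of dimension at most $m$. For $m=1$, $S$ is a segment or a point. The routine is *$\epsilon$-accurate* if it returns $y\in S$ with
$$f(y)\le\min_S f+\epsilon .$$
Subject to this condition, the answer may be randomized and may depend arbitrarily on $f$, on $S$ and on earlier calls. A *framework* chooses the sets $S$, possibly at random, and observes only the answers.

### 2.2 Precision and Regret Measures

In the offline problem, the framework makes at most $N$ calls and outputs $\hat x\in\mathcal X$. Its amplification is $(f(\hat x)-f^*)/\epsilon$.

In the online problem, the routine plays one point of $S$ at each time step. Following [1], we call it *$p$-consistent*, for $p\in(0,1]$, if the $t$-th point $y_t$ of every run satisfies
$$\mathbb E f(y_t)-\min_S f\le t^{-p},$$
conditionally on everything before that run. The case $p=1$ means only the rate $1/t$. It does not include the dependence on the initial point that [1] requires of an efficient routine.

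The framework sees the points played. At each step it either continues the current run or starts a new one. If $x_1,\dots,x_T$ are all the points played, the regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(f(x_t)-f^*\big).$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ denote positive absolute constants. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

## 3 Ellipsoidal Line Minimization

### 3.1 The General Structure of ELM

ELM maintains an ellipsoid $\mathcal E$ and a list of candidate points. In each phase it draws random lines through Gaussian points near the center of $\mathcal E$. The routine is given the line but not the Gaussian point on it. ELM records on which side of this point the answer falls.

> **Algorithm 1: ELM**
>
> Let $\mathcal E$ be the ellipsoid of least volume containing $\mathcal X$. Repeat steps 1–4 for $K$ phases.
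>
> 1. Choose affine coordinates in which $\mathcal E=\{z:\|z\|\le R\}$.
> 2. For $i=1,\dots,n$, draw independent $x_i,u_i\sim\mathcal N(0,I)$.
>    - If the line $x_i+\mathbb Ru_i$ meets $\mathcal X$, call the routine on the intersection. Let $y_i$ be the answer, and add it to the candidates.
>    - Otherwise let $y_i$ be a point of the line nearest to $\mathcal X$, chosen as a function of the line.
>    - Set $s_i=\operatorname{sign}\langle u_i,x_i-y_i\rangle$.
> 3. Compute
> $$\hat a=\frac1n\sum_i s_iu_i,\quad \hat B=\frac1n\sum_i s_ix_iu_i^\top,\quad Q=\frac{(\hat B^\top\hat B)^{1/2}}{A}+\frac{\hat a\hat a^\top}{\|\hat a\|},\quad q=\operatorname{tr}Q .$$
> 4. Replace $\mathcal E$ by
> $$\mathcal E'=\Big\{z:\ \|z\|^2+\frac{z^\top Qz+2R\langle\hat a,z\rangle}{4dq}\le R^2\Big(1+\frac1{16d^2}\Big)\Big\}.$$
>
> Finally, pair up the candidates and replace each pair by the routine's answer on the segment joining them. Repeat until one point remains, and output it. If there are no candidates, output any point of $\mathcal X$.

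Almost surely $\hat a\ne0$, so step 3 is well defined.

### 3.2 Design of the Parameters

For a failure probability $\vartheta$, set
$$A=10\sqrt{\log d},\qquad R=144Ad,\qquad K=\lceil32d^2\log(d/\epsilon)\rceil+1,\qquad n=\lceil C_0R^2(d+\log(K/\vartheta))\rceil ,$$
where $C_0$ is a large absolute constant. The precision $\epsilon$ enters only through $K$.

We assume that $d$ is at least an absolute constant $d_0$. For smaller $d$, replace $\mathcal X$ by $\mathcal X\times[0,1]^{d_0-d}$ and let $f$ ignore the new coordinates. A call is simulated by projecting the segment to $\mathcal X$ and lifting the answer.

## 4 The Optimal Precision

**Theorem 1.** *Let $\epsilon,\vartheta\in(0,1/2)$. For every $f\in\mathcal F$ and every $\epsilon$-accurate one-dimensional routine, ELM makes at most $N=2Kn=\tilde O(d^5)$ calls. With probability at least $1-\vartheta$, its output satisfies*
$$f(\hat x)-f^*\le\big(Cd^2\log^{3/2}d+\log_2N\big)\,\epsilon .$$

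**Theorem 2.** *Let $\mathcal X=[-1,1]^d$, $\kappa\ge12$, $0<\epsilon\le d^{-4}$ and $\Lambda=\log(2N)$, and suppose $m+\Lambda\le cd$. There is a deterministic $\epsilon$-accurate $m$-dimensional routine with the following property. For every randomized framework making at most $N$ calls, some smooth strongly convex $f\in\mathcal F$ with condition number at most $\kappa$ satisfies*
$$f(\hat x)-f^*\ge c\,\frac{d\,\min\{\kappa,\ d/\Lambda\}}{m+\Lambda}\,\epsilon$$
*with probability at least $1/2$.*

For $m=1$ and polynomial $N$, the optimal amplification on $\mathcal F$ therefore lies between $cd^2/\log^2d$ and $Cd^2\log^{3/2}d$, provided $N$ is large enough to run ELM.

For smooth strongly convex functions on a box, the proof of [1, Lemma 2] shows that one call on a random coordinate takes an expected error $e$ to at most $(1-\frac1{d\kappa})e+\epsilon$. After $\lceil d\kappa\log(1/\epsilon)\rceil$ calls, the expected error is at most $(d\kappa+1)\epsilon$. Using this method for $\kappa\le d$ and ELM otherwise matches Theorem 2. The optimal amplification is thus
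$$\tilde\Theta\big(d\min\{\kappa,d\}\big).$$

The proof of Theorem 1 rests on three lemmas. The first holds whatever the answers are.

**Lemma 1.** $\operatorname{vol}\mathcal E'\le e^{-1/(32d)}\operatorname{vol}\mathcal E$.

For the other two, let $\delta=1/(100AR^2)$ and define
$$G=\{z\in\mathcal X:f(z)\le f^*+\epsilon\},\qquad G^+=\{x\in\mathcal X:f(x)\le f^*+\epsilon+\epsilon/\delta\}.$$
Fix a possibly randomized rule that maps segments to $\epsilon$-accurate answers. Let $(x,u,y,s)$ be one sample of step 2 under this rule, and put
$$a=\mathbb E[su],\qquad B=\mathbb E[sxu^\top],\qquad b=\operatorname{tr}B .$$

Let $\omega$ be a small absolute constant. The constants $C_0$ and $d_0$ are chosen after $\omega$, and constants in $O(\cdot)$ do not depend on $\omega$. The next two lemmas assume that
$$G\subset\mathcal E\qquad\text{and}\qquad\mathbb P(x\in G^+)\le\omega^2/R^2. \tag{1}$$

**Lemma 2.** *Under (1), $b\ge0$, and every $z\in G$ satisfies*
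$$\langle a,z\rangle+\|Bz\|/A\le5b+\|a\|+O(\omega).$$

**Lemma 3.** *Under (1), $b+\|a\|\ge c_1$, where $c_1>0$ is an absolute constant independent of $\omega$.*

Lemma 2 says that the cut is valid, and Lemma 3 says that it dominates the sampling error. Each phase therefore either samples a point of $G^+$ or keeps $G$ inside the ellipsoid. By Lemma 1, the latter cannot happen $K$ times.

The factor $d^2$ arises as follows. A wrong sign matters only when the answer is $y=x-tu$ with $|t|=O(\delta R)$. The routine does not know where $x$ lies on the line, so this has probability about $\delta Rb$. Each such error costs about $AR$ in Lemma 2. The total is at most $b$ when $1/\delta$ is of order $AR^2=\tilde\Theta(d^2)$.

The complete proof of Theorem 1 is in Appendix A, and that of Theorem 2 is in Appendix B.

## 5 The Optimal Regret

Let $\mathcal F_{\rm sc}$ be the class of $1$-strongly convex, $2$-Lipschitz functions on the unit ball. Define
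$$\rho(\mathcal F)=\frac1{1+p},\qquad\rho(\mathcal F_{\rm sc})=\frac{2-p}{2+p}.$$

**Theorem 3.** *Fix $p\in(0,1]$, and let $\mathcal C$ be $\mathcal F$ or $\mathcal F_{\rm sc}$.*

*(a) There is a framework with $\mathcal R(T)\le\operatorname{poly}(d,\log T)\,T^{\rho(\mathcal C)}$ for every $f\in\mathcal C$ and every $p$-consistent one-dimensional routine. The polynomial may depend on $p$.*

*(b) Let $\mathcal X$ be the unit ball and $m+\log T\le cd$. There is a $p$-consistent $m$-dimensional routine with which every framework has $\mathcal R(T)\ge cT^{\rho(\mathcal C)}$ for some $f\in\mathcal C$.*

Taking $d$ proportional to $\log T$ in (b) shows that the exponent in (a) cannot be lowered, even if the leading factor is allowed to be $e^{o(d)}$. Both exponents exceed $1-p$. For example, a routine with $p=1/2$ has regret $O(\sqrt T)$ on segments, while its best extension to convex functions has regret order $T^{2/3}$. The proof is in Appendix C.

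## 6 Discussions

**No universal schedule.** In PCM, one precision schedule is optimal for all $p$. This fails on $\mathcal F$. Inequality (11) below shows that a framework with regret $T^\rho$ on one fixed instance has regret $\Omega(T^{1-\rho p})$ on another, for every $p$. A framework that does not know $p$ therefore cannot attain the exponent $1/(1+p)$ for two different values of $p$.

**Parallel computing and noise.** The calls within a phase of ELM can run in parallel, so $\tilde O(d^2)$ rounds suffice. The routine also need only be accurate with probability $3/4$, since the median of repeated answers is accurate with high probability. Theorem 1 thus applies under any feedback or noise model in which a one-dimensional routine is available.

**Scope.** The lower bounds concern black-box frameworks. They do not restrict algorithms that read the gradient samples directly. We have not optimized the number of calls in Theorem 1. For $\kappa>d$, Theorems 1 and 2 match when $m$ is polylogarithmic, and the dependence on larger $m$ remains open. Theorem 3 does not rule out regret $T^{1-p}$ with a factor exponential in $d$.

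## Appendix A: Proof of Theorem 1

We derive the theorem from Lemmas 1–3 and then prove the lemmas.

Condition on the start of a phase in which $G\subset\mathcal E$. We claim that, with probability at least $1-\vartheta/K$, either some $x_i$ lies in $G^+$ or $G\subset\mathcal E'$. If $\mathbb P(x\in G^+)>\omega^2/R^2$, the first event fails with probability at most $e^{-n\omega^2/R^2}\le\vartheta/K$. We may therefore assume (1).

Given all earlier samples, the routine answers the $i$-th line by some $\epsilon$-accurate rule. Let $a_i,B_i$ be the moments of this rule, and let $a,B$ be their averages over $i$. For every realization, $a$ and $B$ are the moments of the uniform mixture of these $n$ rules. The mixture is again $\epsilon$-accurate, so Lemmas 2 and 3 apply to $a$ and $B$.

For fixed unit vectors $v,v'$, the variables $s_i\langle v,u_i\rangle$ and $s_i\langle v,x_i\rangle\langle v',u_i\rangle$ have conditional subexponential norm $O(1)$. By Bernstein's inequality for martingales, each empirical average differs from the average of its conditional means by more than $r\le1$ with probability at most $2e^{-cnr^2}$. Take a union bound over a $1/4$-net of the sphere with at most $9^d$ points [17]. For $C_0$ large enough, with probability at least $1-\vartheta/K$,
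$$\|\hat a-a\|\le\omega/R,\qquad\|\hat B-B\|\le\omega/R .$$
In particular $|\operatorname{tr}\hat B-b|\le\omega$.

Put $\mu=b+\|a\|\ge c_1$. For $\omega$ small enough,
$$q\ge\frac{|\operatorname{tr}\hat B|}A+\|\hat a\|\ge\frac\mu{2A},\qquad\text{and}\qquad\langle\hat a,z\rangle+\frac{\|\hat Bz\|}A\le6\mu\quad\text{for all }z\in G .$$
The second inequality also gives $|\langle\hat a,z\rangle|+\langle\hat a,z\rangle\le12\mu$. Since $\|z\|\le R$, we have $z^\top Qz\le R\|\hat Bz\|/A+R|\langle\hat a,z\rangle|$. Hence
$$\frac{z^\top Qz+2R\langle\hat a,z\rangle}{4dq}\le\frac{18R\mu}{4dq}\le\frac{9AR}d=\frac{R^2}{16d^2}.$$
So $G\subset\mathcal E'$, and the claim follows.

For a minimizer $x^*$, the set $G$ contains $x^*+\epsilon(\mathcal X-x^*)$. Its volume is therefore at least $\epsilon^d\operatorname{vol}\mathcal X$. By John's theorem, the first ellipsoid has volume at most $d^d\operatorname{vol}\mathcal X$. By Lemma 1 and the choice of $K$, the last ellipsoid is too small to contain $G$.

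With probability at least $1-\vartheta$, some $x_i$ thus lies in $G^+$. The corresponding candidate satisfies
$$f(y_i)\le f(x_i)+\epsilon\le f^*+(2+1/\delta)\epsilon .$$
Each round of merging raises the least value among the candidates by at most $\epsilon$. There are at most $\log_2N$ rounds, using at most $Kn$ calls in total. Since $1/\delta=O(d^2\log^{3/2}d)$, the theorem follows. ∎

### Proof of Lemma 1

Let $\lambda=1/(4d)$, $P=I+\lambda Q/q$ and $\bar a=\hat a/q$. Then $P\succeq I$, $\det P\ge1+\lambda$ and $\|\bar a\|\le1$. In the variable $\bar z=z/R+\lambda P^{-1}\bar a$, the ellipsoid $\mathcal E'$ is
$$\bar z^\top P\bar z\le1+\lambda^2+\lambda^2\bar a^\top P^{-1}\bar a .$$
The squared ratio of volumes is therefore at most
$$\frac{(1+2\lambda^2)^d}{1+\lambda}\le\exp\Big(\frac\lambda2-\lambda+\frac{\lambda^2}2\Big)\le e^{-\lambda/4}.\qquad∎$$

### An Estimate for the Signs

We work in the coordinates of the current phase. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $c_0=\sqrt{2/\pi}$. For a standard normal variable $Z$, we use the tail bounds
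$$\varphi(A)\le d^{-50},\qquad\mathbb P(|Z|>A)\le2d^{-50},\qquad\mathbb P(\|x\|>2\sqrt d)\le e^{-d/2}.$$

Extend $f$ to $\mathbb R^d$ by setting $\bar f=f$ on $\mathcal X$ and $\bar f=\max_{\mathcal X}f+\operatorname{dist}(\cdot,\mathcal X)$ outside. Let $\nu=\nabla\bar f/\|\nabla\bar f\|$, which is defined almost everywhere. We set $\nu=0$ where the gradient vanishes, which happens only at minimizers of $f$. By convexity of $f$ and of the distance function, for almost every $x$ and every $x'$,
$$\bar f(x')\le\bar f(x)\quad\Longrightarrow\quad\langle\nu(x),x'-x\rangle\le0. \tag{2}$$

Write $x=x_\perp+\zeta u/\|u\|$ and $y=x_\perp+\hat\zeta u/\|u\|$ with $x_\perp\perp u$. Then $x-y=tu$ with $t=(\zeta-\hat\zeta)/\|u\|$, and $s=\operatorname{sign}t$. The answer depends on $x$ only through the line. Conditionally on $(u,x_\perp,\hat\zeta)$, the variable $\zeta$ is therefore standard normal. Writing $\mathbb E'$ for this conditional expectation, integration gives
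$$\mathbb E'[s\zeta]=2\varphi(\hat\zeta),\qquad\mathbb E'[s\zeta^2]=\mathbb E'[s]+2\hat\zeta\varphi(\hat\zeta). \tag{3}$$
In particular,
$$b=\mathbb E[s\langle u,x\rangle]=\mathbb E\big[2\|u\|\varphi(\hat\zeta)\big]\ge0. \tag{4}$$

Fix $z\in G$, and define
$$w(x)=\mathbb E[su\mid x],\qquad M(x)=\langle\nu(x),x-z\rangle,\qquad e_r(x)=2A\,\mathbb P(|t|\le r\mid x)+4\varphi(A).$$
Note that $\|w\|\le1$. For almost every $x\notin G^+$, we have $\|\nu(x)\|=1$ and, by (2), $M(x)\ge0$.

**Lemma 4.** *Let $0<r\le1/(2A\sqrt d)$. For almost every $x\notin G^+$,*
$$\|w(x)-c_0\nu(x)\|\le\frac{2c_0\delta}rM(x)+e_r(x).$$
*Moreover, $\mathbb E\,e_r(x)\le6Arb+O(d^{-40})$.*

*Proof.* We first show that $\langle\nu(x),y-x\rangle\le\delta M(x)$. If $x\notin\mathcal X$, then $\bar f(y)\le\bar f(x)$, and the left side is nonpositive by (2). If $x\in\mathcal X\setminus G^+$, then
$$\langle\nabla f(x),y-x\rangle\le f(y)-f(x)\le\epsilon\le\delta\big(f(x)-f(z)\big)\le\delta\langle\nabla f(x),x-z\rangle .$$
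In both cases $-t\langle\nu,u\rangle\le\delta M$. Consequently, $s\ne\operatorname{sign}\langle\nu,u\rangle$ implies that $|\langle\nu,u\rangle|\le\delta M/r$ or $|t|\le r$.

We have $\mathbb E[\operatorname{sign}\langle\nu,u\rangle\,u\mid x]=c_0\nu$. For a unit vector $v$, it follows that
$$|\langle w-c_0\nu,v\rangle|\le2\,\mathbb E\big[|\langle u,v\rangle|\,\mathbf 1\{|\langle\nu,u\rangle|\le\delta M/r\}\,\big|\,x\big]+2\,\mathbb E\big[|\langle u,v\rangle|\,\mathbf 1\{|t|\le r\}\,\big|\,x\big].$$
The event in the first term has probability at most $c_0\delta M/r$. Conditionally on it, $\langle u,v\rangle$ has second moment at most $1$. The first term is thus at most $2c_0\delta M/r$. Splitting the second term according to whether $|\langle u,v\rangle|\le A$ bounds it by $e_r(x)$.

For the last assertion, suppose that $\|u\|\le2\sqrt d$, $|\zeta|\le A$ and $|t|\le r$. Then $|\zeta-\hat\zeta|\le r\|u\|\le1/A$, so
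$$\varphi(\zeta)\le e^{1+1/(2A^2)}\varphi(\hat\zeta)\le3\varphi(\hat\zeta).$$
Integrating over $\zeta$ and using (4),
$$\mathbb P(|t|\le r)\le\mathbb E\big[2r\|u\|\cdot3\varphi(\hat\zeta)\big]+2d^{-50}+e^{-d/2}=3rb+2d^{-50}+e^{-d/2}.\qquad∎$$

### Proof of Lemma 2

Apply Lemma 4 with $r=8\delta R$. If $x\notin G^+$ and $\|x\|\le2\sqrt d$, then $\|z-x\|\le2R$, and so
$$\langle w(x),z-x\rangle+\frac{c_0}2M(x)\le2Re_r(x). \tag{5}$$
By the choice of $\delta$,
$$\mathbb E[2Re_r(x)]\le96A\delta R^2b+O(\omega)\le b+O(\omega).$$

For $\|v\|\le1$, let $\psi(x)=1+\langle v,x\rangle/A$. Let $D$ be the event that $x\in G^+$, or $\|x\|>2\sqrt d$, or $|\langle v,x\rangle|>A$. By (1), $\mathbb P(D)\le2\omega^2/R^2$.

Both $|\psi\langle w,z-x\rangle|$ and $|\psi M|$ are at most $|\psi|(R+\|x\|)$, which has $L^2$ norm $O(R)$. By the Cauchy–Schwarz inequality, their integrals over $D$ are $O(\omega)$. Outside $D$ we have $0\le\psi\le2$, and (5) holds. Multiplying (5) by $\psi$ and integrating gives
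$$\mathbb E\big[\psi\langle w,z-x\rangle\big]+\frac{c_0}2\,\mathbb E|\psi M|\le2b+O(\omega). \tag{6}$$

By the definitions of $a$ and $B$,
$$\mathbb E[\psi\langle w,z\rangle]=\langle a,z\rangle+v^\top Bz/A .$$
Since $\psi$ is affine, (3) gives
$$\mathbb E[\psi\langle w,x\rangle]=\mathbb E\big[\|u\|\,s\,\zeta\,\psi(x)\big]=\mathbb E\big[2\|u\|\varphi(\hat\zeta)\psi(y)\big]+\langle v,a\rangle/A .$$
To bound the last expectation, use
$$\psi(y)\le3+(|\langle v,x_\perp\rangle|-A)_++(|\hat\zeta|-A)_+ .$$
Given $u$, the variable $\langle v,x_\perp\rangle$ is a centered Gaussian with variance at most $1$. Also $\varphi(\hat\zeta)(|\hat\zeta|-A)_+\le A\varphi(A)$ for every value of $\hat\zeta$. The last two terms therefore contribute $O(\omega)$. By (4),
$$\mathbb E[\psi\langle w,x\rangle]\le3b+\|a\|+O(\omega).$$
Substituting into (6) and maximizing over $v$ proves the lemma. ∎

### Proof of Lemma 3

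We use the following fact about the normals of nested convex sets.

**Lemma 5.** *If the minimizers of $f$ have standard Gaussian measure at most $0.01$, then $\mathbb E\langle\nu(x),x\rangle+\|\mathbb E\nu(x)\|\ge c$.*

*Proof.* Let $\gamma$ be the standard Gaussian measure, and define
$$L_x=\{x':\bar f(x')\le\bar f(x)\},\qquad J(x)=\Phi^{-1}(\gamma(L_x)).$$
Boundaries of convex sets are null, so the law of $\bar f(x)$ has no atom except possibly at $f^*$. Hence $J(x)$ is distributed as $\max\{Z,j_0\}$, where $Z$ is standard normal and $-\infty\le j_0\le\Phi^{-1}(0.01)<-2$. It follows that $\mathbb EJ\ge0$ and $\mathbb P(|J|\le2)\ge0.95$.

By (2), $L_x$ lies in $H_x=\{x':\langle\nu(x),x'-x\rangle\le0\}$. When $\nu(x)\ne0$, this half-space has measure $\Phi(\langle\nu(x),x\rangle)$. Therefore
$$\Gamma(x):=\langle\nu(x),x\rangle-J(x)\ge0 .$$
This also holds when $\nu(x)=0$, because then $J(x)<0$. Thus $0\le\mathbb E\Gamma\le\mathbb E\langle\nu,x\rangle$.

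Let $\pi_0=\mathbb P(Z_1\le-3,\ Z_2>3)>0$, where $Z_1,Z_2$ are jointly Gaussian, each standard, with correlation $1/2$. By Slepian's inequality, this probability does not decrease when the correlation is lowered. Put
$$\Omega=\{x:|J(x)|\le2,\ \Gamma(x)<\pi_0\}.$$
On $\Omega$ we have $\|\nu(x)\|=1$ and $|\langle\nu(x),x\rangle|\le3$.

Take $x,x'\in\Omega$ with $\bar f(x)\le\bar f(x')$. Then $L_x\subset H_x\cap H_{x'}$, so
$$\gamma(H_x\setminus H_{x'})\le\gamma(H_x)-\gamma(L_x)\le\Gamma(x)<\pi_0 .$$
By the definition of $\pi_0$, this forces $\langle\nu(x),\nu(x')\rangle>1/2$.

If $\mathbb E\langle\nu,x\rangle\ge\pi_0/20$, we are done. Otherwise Markov's inequality gives $\gamma(\Omega)\ge0.9$. For independent $x,x'$ we then have
$$\|\mathbb E\nu\|^2=\mathbb E\langle\nu(x),\nu(x')\rangle\ge0.81/2-0.19>0.2 .\qquad∎$$

Now let $\mu=b+\|a\|$. Taking $v=0$ in (6) gives $\mathbb E|M|=O(b+R\|a\|+\omega)$. Apply Lemma 4 with $r=1/(2A\sqrt d)$, and bound $\|w-c_0\nu\|$ by $2$ on $G^+$. This yields
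$$\sqrt d\;\mathbb E\|w-c_0\nu\|\le4A\delta d\,\mathbb E|M|+3b+O(\omega)=O(\mu+\omega),$$
where we used $A\delta d\le d/R^2\le1/R$.

Since $\mathbb Ew=a$ and $\mathbb E\langle w,x\rangle=b$, we obtain
$$c_0\|\mathbb E\nu\|\le\|a\|+\mathbb E\|w-c_0\nu\|,\qquad c_0\,\mathbb E\langle\nu,x\rangle\le b+2\sqrt d\;\mathbb E\|w-c_0\nu\|+O(\omega).$$
The $O(\omega)$ term accounts for the event $\|x\|>2\sqrt d$. Both right sides are $O(\mu+\omega)$. Lemma 5 applies by (1) and gives $\mu+\omega\ge c$. Taking $\omega\le c/2$ proves Lemma 3. ∎

## Appendix B: Proof of Theorem 2

We use concentration on the sphere [17]. If $\theta$ is a uniform unit vector and $P_U$ is the orthogonal projection onto a fixed subspace of dimension $j$, then
$$\mathbb P\big(\|P_U\theta\|\ge\sqrt{j/d}+r\big)\le2e^{-cdr^2}. \tag{7}$$

For a large absolute constant $C$, set
$$\eta^2=\frac{C\Lambda}d,\qquad\chi=\frac{C(m+\Lambda)}d,\qquad k=\min\Big\{\frac{\kappa-4}2,\ \frac1{\eta^2}\Big\}.$$
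If the constant in the assumption $m+\Lambda\le cd$ is small enough, then $1/d\le\eta^2\le\chi\le1/4$ and $4\le k\le d$.

### The Hard Functions

Define $H$ by $H(0)=0$ and $H'(t)=k\min\{\max\{t,0\},1\}$. For a unit vector $\theta$, let
$$\ell(y)=1+\langle\theta,y\rangle-\frac{\|y\|^2}{4k},\qquad g(y)=\frac{\|y\|^2}2+H(\ell(y)).$$
The gradient of $g$ is locally Lipschitz, and almost everywhere
$$\nabla^2g=\Big(1-\frac{H'(\ell)}{2k}\Big)I+H''(\ell)\,\nabla\ell\,\nabla\ell^\top,\qquad\|\nabla\ell\|^2=1+\frac{1-\ell}k .$$
Since $H''=k$ on $(0,1)$ and vanishes outside $[0,1]$, we have $\frac12I\preceq\nabla^2g\preceq(k+2)I$.

The conjugate
$$h(x)=\sup_y\{\langle y,x\rangle-g(y)\}$$
is therefore $2$-smooth and $\frac1{k+2}$-strongly convex. Its condition number is at most $2k+4\le\kappa$. Its minimum is $-g(0)=-k/2$, attained at $\nabla g(0)=k\theta$.

In this appendix, $x_\perp$ denotes the component of $x$ orthogonal to $\theta$. Call $x$ *typical* if $|\langle\theta,x\rangle|\le\eta\|x_\perp\|$. For a compact convex set $S$, let $x_S$ be its point nearest to the origin, and let $U=\operatorname{span}(S-S)$. Call $S$ *typical* if $x_S$ is typical and $\|P_U\theta\|^2\le\chi$. Both notions are invariant under scaling.

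**Lemma 6.** *If $x$ is typical, then $h(x)\ge-1$. If $S$ is typical, then $h(x_S)\le\min_Sh+500\chi$.*

*Proof.* For the first claim, take $y=x_\perp-\theta$ in the definition of $h$. Then $\ell(y)\le0$, so
$$h(x)\ge\frac{\|x_\perp\|^2}2-\eta\|x_\perp\|-\frac12\ge-1 .$$

For the second claim, let $x=x_S$. Then $\langle x,x'-x\rangle\ge0$ for all $x'\in S$. Put
$$y=\nabla h(x),\qquad\lambda=H'(\ell(y)),\qquad\tau=1-\frac\lambda{2k}\in[\tfrac12,1].$$
Then $x=\nabla g(y)=\tau y+\lambda\theta$. If $\lambda=0$, then $\nabla h(x)=x$, and $x$ minimizes $h$ on $S$.

Suppose $\lambda>0$. Then
$$0<\tau\ell(y)=\tau+\langle\theta,x\rangle-\lambda-\frac{\|x-\lambda\theta\|^2}{4k\tau}\le1+\eta\|x_\perp\|-\lambda-\frac{\|x_\perp\|^2}{4k}.$$
Since $k\eta^2\le1$, this implies
$$\lambda\le2,\qquad\|x_\perp\|\le5\sqrt k. \tag{8}$$

Let $\theta_U=P_U\theta$ and
$$e=\frac\lambda\tau\cdot\frac{\theta_U-\|\theta_U\|^2\theta}{1-\|\theta_U\|^2}.$$
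Direct calculation gives
$$\langle\theta,e\rangle=0,\qquad P_U(y+e)=\frac{P_Ux}\tau,\qquad\|e\|^2=\frac{\lambda^2}{\tau^2}\cdot\frac{\|\theta_U\|^2}{1-\|\theta_U\|^2}\le22\chi .$$
The second identity shows that $\langle y+e,x'-x\rangle\ge0$ for every $x'\in S$. Hence
$$h(x')\ge\langle y+e,x\rangle-g(y+e)=h(x)-\big[g(y+e)-g(y)-\langle\nabla g(y),e\rangle\big]. \tag{9}$$

Because $\ell$ is concave and $H'$ is nonnegative and $k$-Lipschitz, the bracket in (9) is at most
$$\frac{\|e\|^2}2+\frac k2\big(\ell(y+e)-\ell(y)\big)^2 .$$
By (8), $e\perp\theta$ and $\|e\|\le3$,
$$|\ell(y+e)-\ell(y)|\le\frac{\|x_\perp\|\,\|e\|}{2k\tau}+\frac{\|e\|^2}{4k}\le\frac{6\|e\|}{\sqrt k}.$$
The bracket is therefore at most $19\|e\|^2\le500\chi$. ∎

### The Resisting Routine

Let
$$f_\theta(x)=\frac{\epsilon}{500\chi}\,h(kx).$$
Its minimizer $\theta$ lies in $\mathcal X$. On $\mathcal X$ we have $h(kx)-\min h\le k^2\|x-\theta\|^2\le4d^3$. Since $\epsilon\le d^{-4}$ and $\chi\ge1/d$, it follows that $f_\theta\in\mathcal F$.

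The routine returns $x_S$ whenever this answer is $\epsilon$-accurate, and an exact minimizer otherwise. By Lemma 6, on $f_\theta$ it returns $x_S$ for every typical $S$.

Fix the random choices of the framework, and run it with the answer $x_S$ to every call. This produces at most $N$ sets and an output $\hat x$, none of which depends on $\theta$. Now draw $\theta$ uniformly. A point $x$ is typical as soon as $|\langle\theta,x\rangle|\le\eta\|x\|/2$. By (7) and a union bound, all the sets and $\hat x$ are typical with probability at least $1/2$, if $C$ is large enough.

On this event, the run on $f_\theta$ coincides with the fixed run. Lemma 6 then gives
$$f_\theta(\hat x)-f_\theta^*\ge\frac{(k/2-1)\epsilon}{500\chi}\ge\frac{k\epsilon}{2000\chi}\ge c\,\frac{d\min\{\kappa,d/\Lambda\}}{m+\Lambda}\,\epsilon .$$
Averaging over the random choices of the framework yields a fixed $\theta$ for which this holds with probability at least $1/2$. ∎

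## Appendix C: Proof of Theorem 3

### Upper Bounds

A run of length $n_0$ ends at a $4n_0^{-p}$-accurate point with conditional probability at least $3/4$, by Markov's inequality. The accurate points of a segment form an interval. By the Azuma–Hoeffding inequality, the median of $j$ such end points is therefore accurate except with probability $e^{-j/8}$.

We answer each call of ELM in this way, with $j=O(\log(NT))$ and $\vartheta=1/(3T)$. Except with probability $1/T$, the execution agrees with one in which every inaccurate median is replaced by an exact minimizer. Theorem 1 applies to the latter. Thus, except with probability $2/T$, we obtain a point with error $\operatorname{poly}(d,\log(Tn_0))\,n_0^{-p}$ in $\operatorname{poly}(d,\log(Tn_0))\,n_0$ steps. If $4n_0^{-p}\ge1/2$, this error bound holds trivially.

For $\mathcal F$, take $n_0=\lceil T^{1/(1+p)}\rceil$ and then play the output until time $T$. The regret is at most $\operatorname{poly}(d,\log T)(n_0+Tn_0^{-p})$, as required.

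For $\mathcal F_{\rm sc}$, let $r_i=2^{-i}$ and $z_0=0$. In epoch $i$, apply the same procedure to $f/4$ on $\mathcal X\cap\{x:\|x-z_i\|\le r_i\}$. Choose $n_0$ so that the output $z_{i+1}$ has error at most $r_{i+1}^2/2$ for $f$. By strong convexity, $\|z_{i+1}-x^*\|\le r_{i+1}$, so the next domain again contains $x^*$.

Epoch $i$ lasts $\operatorname{poly}(d,\log T)\,r_i^{-2/p}$ steps, and each step has regret at most $4r_i$. Stop at the first $I$ with $r_I\le T^{-p/(2+p)}$, and play $z_I$ from then on. Failures contribute $O(\log T)$ to the expected regret. The rest is at most
$$\operatorname{poly}(d,\log T)\,r_I^{1-2/p}+Tr_I^2=\operatorname{poly}(d,\log T)\,T^{(2-p)/(2+p)}.$$
Both bounds remain valid if the horizon ends during the search.

### Lower Bounds

At the $t$-th step of a run on $S$, the routine plays $x_S$ if $f(x_S)-\min_Sf\le t^{-p}$, and an exact minimizer otherwise. This routine is $p$-consistent.

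Let $\sigma=0$ for $\mathcal F$ and $\sigma=1$ for $\mathcal F_{\rm sc}$. For a unit vector $\theta$ and $0<\gamma\le1/4$, the functions
$$f_0(x)=\frac{\|x\|}2+\frac\sigma2\|x\|^2,\qquad f_\theta(x)=\gamma\big(\|x\|-2\langle\theta,x\rangle\big)+\frac\sigma2\|x\|^2$$
belong to the class. The minimum of $f_\theta$ is $-\gamma$ if $\sigma=0$, and $-\gamma^2/2$ if $\sigma=1$.

On $f_0$ the routine always plays $x_S$. Let $\mathcal R_0$ be the regret on $f_0$, let $W=\sum_{t\le T}\|x_t\|$ in that execution, and put $V=1+8\mathcal R_0$. Since $\mathbb EW\le2\mathcal R_0$, we have $\mathbb P(W\ge V)\le1/4$.

Draw $\theta$ uniformly and independently. The execution on $f_0$ uses at most $T$ sets, each with a linear span of dimension at most $m+1$. By (7), with probability at least $3/4$, the projection of $\theta$ onto each of these spans has norm at most $1/2$. Let $\Omega$ be the event that this holds and $W<V$. Then $\mathbb P(\Omega)\ge1/2$.

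On $\Omega$, every point $x$ of every such set $S$ satisfies $0\le\|x\|-2\langle\theta,x\rangle\le2\|x\|$. Therefore
$$f_\theta\ge0\ \text{ on }S,\qquad f_\theta(x_S)-\min_Sf_\theta\le2\gamma\|x_S\|. \tag{10}$$
If $\sigma=1$, this gap is also at most $\gamma^2/2$. Indeed, every $x\in S$ satisfies $\|x\|^2\ge\|x_S\|^2+\|x-x_S\|^2$, and hence
$$f_\theta(x)-f_\theta(x_S)\ge-\gamma\|x-x_S\|+\tfrac12\|x-x_S\|^2\ge-\gamma^2/2 .$$

Couple the executions on $f_0$ and $f_\theta$ by using the same random choices. Suppose that, on $\Omega$, they first differ at the $t$-th step of a run on $S$. The gap in (10) then exceeds $t^{-p}$, so
$$W\ge t\|x_S\|>\frac{t^{1-p}}{2\gamma}.$$
For $\sigma=0$ we also have $t^{-p}<2\gamma$, which gives $W>(2\gamma)^{-1/p}$. For $\sigma=1$ we have $t^{-p}<(2\gamma)^2$, which gives $W>(2\gamma)^{-(2-p)/p}$.

Choose $\gamma=V^{-p}/4$ in the first case and $\gamma=V^{-p/(2-p)}/4$ in the second. Either bound then contradicts $W<V$, so the two executions agree on $\Omega$. By (10), every point played has $f_\theta\ge0$. For some fixed $\theta$, the regret $\mathcal R_\theta$ on $f_\theta$ therefore satisfies
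$$\mathcal R_\theta\ge\frac T8(1+8\mathcal R_0)^{-p}\quad(\sigma=0),\qquad\mathcal R_\theta\ge\frac T{64}(1+8\mathcal R_0)^{-2p/(2-p)}\quad(\sigma=1). \tag{11}$$

If $\mathcal R_0\ge T^{\rho(\mathcal C)}$, then $f_0$ is the required instance. Otherwise (11) gives $\mathcal R_\theta\ge cT^{\rho(\mathcal C)}$. ∎
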